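# Optimal Distributed Stochastic Optimization via Gradient-Repellent Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a token algorithm, a model travels along the links of a network and takes a gradient step at each node it visits. Hu, Doshi and Eun (2024) showed that a self-repellent token reduces the asymptotic variance of such an algorithm. We determine how much *any* choice of walk can achieve when the walk may react to the gradients it has seen.

For smooth, strongly convex local objectives in dimension $d$ and step sizes of order $1/n$, the optimal mean square error is $\Gamma_d^*/n^2$, up to logarithmic factors and the dependence on the condition number. Here $\Gamma_d^*$ is essentially the sum of the inverse squares of the first $d$ multiway conductances of the best base chain. This holds on every strongly connected network and for every target distribution. On an expander with $N$ nodes the optimum is about $d/n^2$, and a decentralized rule comes within logarithmic factors of it. Every walk that ignores the gradients, including the self-repellent walk with any tuning, has worst-case error at least of order $N/n^2$. The main ingredient is a Steinitz lemma for walks on graphs.

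## 1 Introduction

Suppose each node $i$ of a network $\mathcal G$ with node set $\mathcal N$ holds a local objective $F(\cdot,i)$, and the network seeks
$$\theta^*=\arg\min_{\theta\in\mathbb R^d}\ \sum_{i\in\mathcal N}\mu_iF(\theta,i)\tag{1}$$
for a distribution $\mu$ on the $N$ nodes. A token algorithm runs the stochastic approximation
$$\theta_{n+1}=\theta_n+\beta_{n+1}H(\theta_n,X_{n+1}),\tag{2}$$
where $X_{n+1}$ is $X_n$ or one of its neighbours. Stochastic gradient descent (SGD) is the case $H=-\nabla F$. The visit frequencies $x_n=\frac1n\sum_{t=1}^n\delta_{X_t}$ are required to converge to $\mu$. Otherwise the walk is the designer's choice.

**Token Algorithms and Self-Repellent Walks.** The usual choice is a Markov chain $P$, for which the squared error has order $\beta_n$ (see Sun et al., 2018; Even, 2023). The self-repellent random walk (SRRW) of Doshi et al. (2023) reweights $P_{ij}$ by $(x_j/\mu_j)^{-\alpha}$. Hu et al. (2024) used it to drive (2) and proved a central limit theorem at scale $\sqrt{\beta_n}$ with covariance $O(1/\alpha^2)$. Later samplers move the repellence into the target distribution (Hu et al., 2025) or apply it to a running average of scores (Hu et al., 2026). Balancing the use of links gives empirical averages with error $O(1/n)$ (Holroyd and Propp, 2010) or $O(\sqrt{\log n}/n)$ (Ding and Anantharam, 2026), with constants that depend on the whole network.

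These results show that the walk alone can accelerate (2), but they do not say where the acceleration ends. *If the iteration is left untouched, what is the smallest error that the choice of walk can produce on a given network?*

**Effect of the Order: Steinitz Lemma and Gradient Balancing.** The error of (2) is controlled by the partial sums $\sum_{t\le n}g_{X_t}$ of the vectors $g_i=H(\theta^*,i)$. The Steinitz lemma orders any zero-sum family in a $d$-dimensional unit ball so that all partial sums have norm at most $d$ (Grinberg and Sevast'yanov, 1980). A recent preprint obtains $O(\sqrt d)$ for the Euclidean norm (OpenAI, 2026). GraB (Lu et al., 2022) learns balanced orders from past gradients, and Cha et al. (2023) give lower bounds for permutation-based SGD.

In these works any vector may follow any other, so the network is complete. A token cannot jump to the node that would cancel its error, and it may have to cross large regions in which all gradients point the same way.

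**Gradient-Repellent Walks and Analysis Approach.** Our walks are repelled by the accumulated gradient as well as by visit counts. Let $v_i$ stack an estimate of $g_i$ and a centered indicator of node $i$. The simplest version is
$$\begin{aligned}&\text{Draw:}&&Y\text{ from the base chain, then }m\in\{1,2,3\}\text{ with mean }2-\alpha\langle S,v_Y\rangle,\\&\text{Update:}&&S\leftarrow S+m\,v_Y,\text{ and apply (2) }m\text{ times at }Y,\end{aligned}\tag{3}$$
with the mean truncated to $[1,3]$. Interleaved copies of (3) are nearly optimal on rapidly mixing networks.

On a general network the token must also steer. We choose a law for $S$ in advance and use the max-flow min-cut theorem to find transition probabilities that preserve it exactly. Explicit invariant laws are known for continuous-time self-repelling walks (Horváth et al., 2012; Eberle and Lörler, 2025) and are used in online vector balancing (Liu et al., 2022; Aden-Ali, 2026). Chen et al. (1999) used flows to speed up mixing. The new step here is that a cut condition suffices to realize a prescribed law by a discrete-time walk on a prescribed graph.

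**Our Contributions.**

**1.** We prove a Steinitz lemma for graphs (Theorem 3.2). For any irreducible base chain and any centered vectors in the unit ball of $\mathbb R^d$, some walk has the same visit frequencies, uses no link more often, and has bounded mean square partial sums. The bound depends on the $d$ worst disjoint bottlenecks and is sharp up to logarithms.

**2.** We determine the optimal error of (2) over all history-dependent walks, on every directed or undirected network and in every dimension (Theorem 3.3). The upper bound holds in finite time for a rule that learns the gradients as it goes. The lower bound holds even for rules that know the objective.

**3.** We show that a decentralized rule based on (3) has error $\tilde O(d\,t_{\rm mix}^2\beta_n^2)$ after a polynomial burn-in (Theorem 3.4).

**4.** We show that walks which ignore the gradients cannot do better than $N\beta_n^2$ (Proposition 3.5). On expanders, gradient information therefore saves a factor of about $N/d$.

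## 2 Preliminaries and Model Setup

### 2.1 Basic Notations and Definitions

The network is a strongly connected directed graph with $N\ge2$ nodes. An undirected edge counts as two links. We assume $\mu_{\min}=\min_i\mu_i>0$ and put $\Lambda=\log_2(2/\mu_{\min})$, which is $\log_2(2N)$ for uniform $\mu$. The letters $c,C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. A field $v:\mathcal N\to\mathbb R^p$ is *centered* if $\sum_i\mu_iv_i=0$. We write $v(A)=\sum_{i\in A}\mu_iv_i$.

A *traffic matrix* is a nonnegative matrix $Q$ with row sums and column sums $\mu$ whose off-diagonal entries vanish outside the links. Equivalently, $Q_{ij}=\mu_iP_{ij}$ for a chain $P$ on $\mathcal G$ that preserves $\mu$. Reversibility is not required. Put $Q(\partial A)=\sum_{i\in A,j\notin A}Q_{ij}$, and note that $Q(\partial A)=Q(\partial A^c)$. Define
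$$\Gamma_d(Q)=\max\ \sum_{j=1}^k\left(\frac{\mu(A_j)}{Q(\partial A_j)}\right)^2,\tag{4}$$
where the maximum is over $k\le d$ disjoint nonempty sets with $\mu(A_j)\le1/2$.

Thus $\Gamma_1$ is the inverse square of the conductance, and it is finite exactly when $Q$ is irreducible. Singletons give $\Gamma_d\ge\min(d,N-1)$. Let $\Phi_k$ be the $k$-way conductance, the minimum of $\max_jQ(\partial A_j)/\mu(A_j)$ over families of $k$ such sets (cf. Lee et al., 2014). Then $k\Phi_k^{-2}\le\Gamma_d$ for $k\le d$, and sorting the terms in (4) gives
$$\Gamma_d\le\sum_{k\le d}\Phi_k^{-2}\le(1+\ln d)\,\Gamma_d.$$

### 2.2 Key Assumptions and Discussions

A *routing rule* chooses $X_{n+1}$ from $X_n$ and its out-neighbours. It may use the network, fresh randomness, and the whole past, including the values $H(\theta_{t-1},X_t)$ already computed. The initial values $\theta_0,X_0$ are fixed.

**Assumptions:**

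- **(A1)** Each $H(\cdot,i)$ is $L$-Lipschitz and satisfies $\langle H(\theta,i)-H(\theta',i),\theta-\theta'\rangle\le-\|\theta-\theta'\|^2$. At the root $\theta^*$ of $\sum_i\mu_iH(\cdot,i)$, we have $\|H(\theta^*,i)\|\le1$ for all $i$.
- **(A2)** $\beta_n=4(n+n_0)^{-b}$, where $b\in(1/2,1]$ and $n_0$ is an integer with $\beta_0\le L^{-2}$.
- **(A3)** The set $\mathcal Q$ of permitted traffic matrices is compact and convex and has an irreducible member. It contains every traffic matrix whose off-diagonal entries are at most those of a member.
- **(A4)** Routing rules are *admissible*: for every $H$ satisfying (A1), $x_n\to\mu$ almost surely, and every limit point of the matrices $Q^{(n)}_{ij}=\frac1n\sum_{t<n}\mathbb P(X_t=i,X_{t+1}=j)$ lies in $\mathcal Q$.

The quantity that governs the problem is
$$\Gamma_d^*=\min_{Q\in\mathcal Q}\Gamma_d(Q).$$

**Discussions on Assumptions:** After rescaling, (A1) covers smooth, strongly convex local objectives with condition number $L$, such as regularized logistic regression. We do not assume that the iterates are bounded.

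There are two main examples of (A3). If $\mathcal Q$ contains all traffic matrices, then (A4) says only that $x_n\to\mu$. If $\mathcal Q=\mathcal Q_P$ consists of those with $Q_{ij}\le\mu_iP_{ij}$ for $i\ne j$, then the token may use no link more often than an irreducible base chain $P$ does. In that case $\Gamma_d^*$ is the value of (4) for $P$.

## 3 Analysis of Gradient-Repellent Token Algorithms

**From Densities to Walks:** Fix an irreducible traffic matrix $Q$ and a centered field $v:\mathcal N\to\mathbb R^p$. Call a positive, $C^1$, exponentially decaying probability density $\rho$ on $\mathbb R^p$ *$\eta$-flat for $v$* if
$$|\langle v(A),\nabla\log\rho(s)\rangle|\le\eta\,Q(\partial A)\qquad\text{for all }s\in\mathbb R^p,\ A\subseteq\mathcal N.\tag{5}$$
A *$Q$-walk* is a random sequence of nodes $X_1,X_2,\dots$ such that, for all $n$ and $i\neq j$, the expected number of moves from $i$ to $j$ among its first $n$ terms is at most $nQ_{ij}$.

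**Proposition 3.1.** *If $\rho$ is $\frac1{100}$-flat for $v$, there is a $Q$-walk such that, for every $n$ and every seminorm $|\cdot|$ on $\mathbb R^p$,*
$$\mathbb E\Big|\sum_{t=1}^nv_{X_t}\Big|^2\le C\int|s|^2\rho(s)\,ds.$$

The proof is in Appendix A. No mixing time appears, because the construction is stationary from its first step. Designing a walk is now a matter of finding a concentrated density that satisfies (5).

**Theorem 3.2 (Steinitz lemma for graphs).** *Let $Q$ be an irreducible traffic matrix.*

*(a) For every centered $g:\mathcal N\to\mathbb R^d$ with $\|g_i\|\le1$, there is a $Q$-walk such that, for all $n$,*
$$\mathbb E\Big\|\sum_{t=1}^ng_{X_t}\Big\|^2\le C\min\{\Gamma_d(Q)\log^8N,\ d^2\,\Gamma_1(Q)\},$$
$$\mathbb E\Big\|\sum_{t=1}^n(\delta_{X_t}-\mu)\Big\|_1^2\le CN^3\,\Gamma_1(Q).$$

*(b) For some such $g$, every $Q$-walk with $x_n\to\mu$ almost surely has*
$$\sup_n\mathbb E\Big\|\sum_{t=1}^ng_{X_t}\Big\|^2\ge c\,\Gamma_d(Q).$$

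In fixed dimension the two bounds match up to a constant, with no dependence on $N$. Part (a) is proved in Appendix B, and all lower bounds are proved in Appendix D.

**Optimal Error on Every Network:** Below, $K$ denotes a quantity bounded by a fixed polynomial in $1/\mu_{\min}$, $d$, $L$, $n_0$, $\|\theta_0-\theta^*\|$, and the network parameter in the statement ($\Gamma_d^*$ or $t_{\rm mix}$). Our main result is the following.

**Theorem 3.3.** *Assume (A2) and (A3).*

*(a) There is an admissible routing rule such that, for every $H$ satisfying (A1) and every $n\ge1$,*
$$\mathbb E\|\theta_n-\theta^*\|^2\le\beta_n^2\left(CL^2\Lambda^8\,\Gamma_d^*+Kn^{1-2b}\right).$$

*(b) There are quadratic local objectives satisfying (A1) for which every admissible rule, even one designed for these objectives, has*
$$\limsup_{n\to\infty}\ \beta_n^{-2}\,\mathbb E\|\theta_n-\theta^*\|^2\ge c\,\Lambda^{-11}\,\Gamma_d^*.$$
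*If $\mathcal Q=\mathcal Q_P$, the factor $\Lambda^{-11}$ can be omitted.*

With $b=1$ the error is $\Gamma_d^*/n^2$, up to the stated factors and a term of order $n^{-3}$. To see where (4) comes from, note that a token entering $A$ stays there for $\mu(A)/Q(\partial A)$ steps on average. An objective can devote one coordinate to penalizing these stays, so it can exploit $d$ bottlenecks at once. Part (a) says that all further bottlenecks can be neutralized.

**A Decentralized Rule:** The rule in Theorem 3.3 uses the whole network to compute flows. When a rapidly mixing chain is available, controlling the holding times is enough.

**Theorem 3.4.** *Assume (A1) and (A2). Let $P$ be an ergodic chain on $\mathcal G$ with stationary law $\mu$ and total variation mixing time $t_{\rm mix}$. There is a rule that follows $P$, makes one to three updates per step of $P$, and satisfies $x_n\to\mu$ almost surely and*
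$$\mathbb E\|\theta_n-\theta^*\|^2\le\beta_n^2\left(CL^2d\,t_{\rm mix}^2\log^4(n+n_0)+Kn^{1-2b}\log^8(n+n_0)\right).$$
*The token carries $O(t_{\rm mix}\log(n+n_0))$ vectors in $\mathbb R^d$ and as many counters. Each node stores two vectors and that many counters. Node $i$ needs $\mu_i$ and row $i$ of $P$, and the only global network parameters used are $t_{\rm mix}$ and $\mu_{\min}$.*

Both upper bounds are proved in Appendix C.

**Comparison with Count-Based Repellence:** Call a rule *oblivious* if the law of its path does not depend on $H$. This includes Markov chains, rotor walks, random reshuffling, and SRRW with any schedule of repellence and forgetting.

**Proposition 3.5.** *Let $\mu$ be uniform and assume (A2). For every oblivious rule and every $n$ with $N\beta_n\le1$, there are quadratic local objectives satisfying (A1) such that*
$$\mathbb E\|\theta_n-\theta^*\|^2+\mathbb E\|\theta_{n+\lfloor N/2\rfloor}-\theta^*\|^2\ge cN\beta_n^2.$$

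## 4 Examples

Let $\mu$ be uniform, permit all traffic matrices, and let $d\le N$.

| Network | Order of $\Gamma_d^*$ |
|---|---|
| Complete graph or bounded-degree expander | $d$ |
| Torus of fixed dimension $r\ge2$ | $d^{1-2/r}N^{2/r}$ |
| Cycle | $N^2$ |
| Star | $dN^2$ |

On an undirected graph of bounded degree, every traffic matrix has entries at most $1/N$, and the Metropolis chain attains this order on every edge. Hence $\Gamma_d^*$ is comparable to $\max\sum_j(|A_j|/|\partial A_j|)^2$. On a torus or cycle, the isoperimetric inequality bounds each term by $O(|A_j|^{2/r})$, and cubes attain this order. On the star, the total traffic into the centre is at most $1/N$, so half the leaves have boundary $O(N^{-2})$. Equal traffic on all edges gives the matching upper bound.

For small $d$, gradient-repellent walks thus beat every oblivious walk by a power of $N$ on expanders and on tori of dimension at least three. The cycle and the star have best conductances of the same order, but their values of $\Gamma_d^*$ differ by a factor $d$. A single bottleneck therefore does not determine the answer.

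## 5 Conclusion

The acceleration available from the walk alone is set by the $d$ worst disjoint bottlenecks of the network, and attaining it can require repellence from gradients as well as from visits.

The results concern the last iterate of (2) with exact local gradients. The lower bounds do not apply to averaged iterates, or to variance reduction, which changes the iteration and can converge linearly. We have not optimized the logarithmic factors or the dependence on $L$, and we do not claim that the rule in Theorem 3.3 is computationally efficient. Whether a rule as simple as (3) can be optimal on slowly mixing networks remains open.

## A Proof of Proposition 3.1

Write $\partial_i\rho=\langle v_i,\nabla\rho\rangle$. Taking $A=\{i\}$ in (5) gives $|\partial_i\rho|\le\rho/100$. Hence
$$\rho_i^{\rm in}=\rho+3\partial_i\rho,\qquad\rho_i^{\rm out}=\rho-3\partial_i\rho$$
are positive probability densities, and $\sum_i\mu_i\rho_i^{\rm in}=\rho$. They will be the laws of the accumulated sum at the start and at the end of a stay at node $i$.

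**Step 1: Staying at a node.** Suppose $v_i\ne0$. Fix $s$, and put $r(x)=\rho(s+xv_i)$ and $G(x)=\int_{-\infty}^xr$. On this line, $\rho_i^{\rm in}$ and $\rho_i^{\rm out}$ have primitives $G+3r$ and $G-3r$. Both are strictly increasing and have the same limits at $\pm\infty$. The increasing transport from the first density to the second sends $x=0$ to the unique root $\tau=\tau_i(s)$ of
$$\int_0^\tau r(x)\,dx-3r(0)-3r(\tau)=0.$$
The left side is at most $r(0)(5e^{0.05}-6e^{-0.05})<0$ at $\tau=5$. It is at least $r(0)(7e^{-0.07}-6e^{0.07})>0$ at $\tau=7$. So $5<\tau_i(s)<7$.

By Fubini's theorem, $s\mapsto s+\tau_i(s)v_i$ carries $\rho_i^{\rm in}$ to $\rho_i^{\rm out}$. If $v_i=0$, take $\tau_i=6$.

**Step 2: Moving between nodes.** Let $Q^{\rm s}=(Q+Q^T)/2$, which has the same cut values as $Q$. For each $s$, the numbers $\mu_i\partial_i\rho(s)$ sum to zero. By (5) and the max-flow min-cut theorem, there is an antisymmetric matrix $J(s)$ with
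$$\sum_jJ_{ij}(s)=\mu_i\partial_i\rho(s),\qquad|J_{ij}(s)|\le Q^{\rm s}_{ij}\,\rho(s)/100.$$
Take the solution of least Euclidean norm, which is measurable in $s$. For $i\ne j$ define
$$T_{ij}=\frac{Q_{ij}}2\Big(\rho-\frac{6J_{ij}}{Q^{\rm s}_{ij}}\Big),$$
with $T_{ij}=0$ when $Q_{ij}=0$. Then $0\le T_{ij}\le0.53\,Q_{ij}\rho$. Consequently
$$T_{ii}:=\mu_i\rho_i^{\rm out}-\sum_{j\ne i}T_{ij}\ge0.$$
We have $T_{ij}-T_{ji}=(Q_{ij}-Q_{ji})\rho/2-6J_{ij}$, and $Q$ has equal row and column sums. Therefore
$$\sum_jT_{ij}=\mu_i\rho_i^{\rm out},\qquad\sum_jT_{ji}=\mu_i\rho_i^{\rm in}.\tag{6}$$

Draw $(Y_0,S_0)$ with density $\mu_i\rho_i^{\rm in}(s)$. Given $(Y_k,S_k)$ with $Y_k=i$, set $\tau_k=\tau_i(S_k)$ and $S_{k+1}=S_k+\tau_kv_i$. Then choose $Y_{k+1}=j$ with probability proportional to $T_{ij}(S_{k+1})$.

By Step 1 and (6), the Markov chain $(Y_k,S_k)$ is stationary. In particular $S_k\sim\rho$, and for $i\ne j$,
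$$\mathbb P(Y_k=i,Y_{k+1}=j)=\int T_{ij}\le Q_{ij}.\tag{7}$$

**Step 3: Making the stays integers.** We adapt the three-copy coupling of Aden-Ali (2026), also used by Altschuler and Tikhomirov (2026), from signs to residues modulo one.

Condition on the entire chain $(Y_k,S_k)_{k\ge0}$. Put $u_k=(v_{Y_k},1)\in\mathbb R^{p+1}$ and $\bar\rho(s,t)=\rho(s)e^{-|t|/4}/8$. For every $w$, the function $x\mapsto\log\bar\rho(w+xu_k)$ is $0.26$-Lipschitz.

Consider the following move from $w$ to $w+\xi u_k$. Choose a unit interval $I$ with left endpoint uniform on $[-1,0]$, and draw $\xi\in I$ with density proportional to $\bar\rho(w+\xi u_k)$. If $r$ is the restriction of $\bar\rho$ to the line, the transition density from $x$ to $x'$ is
$$r(x')\int_{I\ni x,x'}\frac{dI}{\int_Ir},$$
where $dI$ is Lebesgue measure on left endpoints. The move is thus reversible with respect to $\bar\rho$. Moreover, the density of $\xi\bmod1$ is at least $e^{-0.26}>2/3$ everywhere on $\mathbb R/\mathbb Z$.

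Start three states $W_0^1,W_0^2,W_0^3$ independently from $\bar\rho$. At step $k$, let $p_1,p_2,p_3$ be the densities modulo one of their next moves. On the set
$$\{z\in(\mathbb R/\mathbb Z)^3:\ z_1+z_2+z_3=-\tau_k\}$$
with its uniform probability measure, the function
$$p_1(z_1)+p_2(z_2)+p_3(z_3)-2$$
is nonnegative. Its marginals are $p_1,p_2,p_3$, because any two coordinates are independent and uniform under that measure.

Sample $z$ from this density. Then sample each $\xi^a$ from its own law conditioned on $\xi^a\equiv z_a$, and set
$$W^a_{k+1}=W^a_k+\xi^au_k,\qquad m_k=\tau_k+\xi^1+\xi^2+\xi^3.$$
Each $m_k$ is an integer larger than $2$. Each $W_k^a$ has law $\bar\rho$ conditionally on the chain, and
$$\sum_{l<k}(m_l-\tau_l)u_l=\sum_{a=1}^3(W_k^a-W_0^a).\tag{8}$$
Let $X$ list $Y_0$ exactly $m_0$ times, then $Y_1$ exactly $m_1$ times, and so on. By (7), it is a $Q$-walk.

**Step 4: Deterministic times.** Put $\sigma^2=\int|s|^2\rho$ and $t_k=\sum_{l<k}\tau_l$. Let $\nu$ be the largest $k$ with $t_k\le n$, and let $n'=\sum_{l<\nu}m_l$. Then $\nu\le n$ and $t_\nu\in I_n:=(n-7,n]$. By stationarity,
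$$\mathbb E|S_\nu|^2\le\sum_{k=0}^n\mathbb E\big[|S_k|^2\mathbf 1_{\{t_k\in I_n\}}\big]=\mathbb E\Big[|S_n|^2\sum_{k=0}^n\mathbf 1_{\{t_n-t_{n-k}\in I_n\}}\Big]\le2\sigma^2.$$
The last inequality holds because every $\tau_l$ exceeds $5$.

The chain determines $\nu$, so $W_\nu^a\sim\bar\rho$. Since $\sum_{l<\nu}\tau_lv_{Y_l}=S_\nu-S_0$, the first $p$ coordinates of (8) give
$$\mathbb E\Big|\sum_{t\le n'}v_{X_t}\Big|^2\le C\sigma^2.$$
The last coordinate of (8) gives $\mathbb E(n'-n)^2\le C$. Finally, integration by parts gives $v_i=-\int s\,\partial_i\rho(s)\,ds$, so $|v_i|\le\sigma/100$. Replacing $n'$ by $n$ therefore changes the sum by at most $C\sigma$ in root mean square. ∎

## B Proof of Theorem 3.2(a)

Densities with bounded logarithmic derivatives, and the use of enclosing ellipsoids, are familiar from differential privacy (Hardt and Talwar, 2010; Nikolov et al., 2013). We need the following version.

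**Lemma B.1.** *For every finite nonempty subset $U$ of the unit ball of $\mathbb R^d$, there is a positive, $C^1$, exponentially decaying density $\rho_0$ such that*
$$|\langle u,\nabla\log\rho_0\rangle|\le1\quad(u\in U),\qquad\int ss^T\rho_0(s)\,ds\preceq C\log(2|U|)\,I.$$

*Proof.* Let $\mathcal K=\operatorname{conv}(U\cup-U)$ and $\sigma=2\sqrt{2\ln(2|U|)}$. Define
$$\varphi_t(s)=\exp\Big(-\frac{\operatorname{dist}(s,t\mathcal K)^2}{2\sigma^2}\Big),\qquad\rho_0(s)\propto\int_0^\infty e^{-t}\varphi_t(s)\,dt.$$
Each $\varphi_t$ is $C^1$ with gradient bounded by $1/\sigma$, so $\rho_0$ is $C^1$. It decays exponentially because $\operatorname{dist}(s,t\mathcal K)\ge\|s\|-t$.

For $u\in U$ and real $x$ we have $t\mathcal K+xu\subseteq(t+|x|)\mathcal K$. Hence $\varphi_{t+|x|}(s+xu)\ge\varphi_t(s)$, and so $\rho_0(s+xu)\ge e^{-|x|}\rho_0(s)$. This proves the derivative bound.

A standard Gaussian vector $Z$ satisfies $\mathbb E\max_{y\in\mathcal K}\langle Z,y\rangle\le\sigma/2$. Theorem E.1 therefore gives
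$$1\le(2\pi\sigma^2)^{-d/2}\int\varphi_t\le e^{t/2}.$$
Completing the square for each point of $t\mathcal K$ shows that
$$e^{\langle w,s\rangle}\varphi_t(s)\le e^{t\|w\|+\sigma^2\|w\|^2/2}\,\varphi_t(s-\sigma^2w).$$
For $\|w\|=1/(2\sigma)\le1/4$ it follows that
$$\int e^{\langle w,s\rangle}\rho_0\le e^{1/8}\int_0^\infty e^{-t/4}dt<5.$$
Since $x^2\le e^x+e^{-x}-2$, the second moment in every unit direction is at most $32\sigma^2$. ∎

**A density adapted to the bottlenecks.** Apply Theorem E.2 to $Q^{\rm s}$. It gives a family $\mathcal L$ with $h\le C\log N$ levels and quality $\kappa\le C\log^3N$. Put $z_A=g(A)/Q(\partial A)$. Since $g$ is centered,
$$\|z_A\|\le\frac{\min\{\mu(A),\mu(A^c)\}}{Q(\partial A)}.\tag{9}$$
Call $A\in\mathcal L$ *large* if $\|z_A\|^2>\Gamma_d/d$, and set
$$\Sigma=\frac{\Gamma_d}{d}I+\sum_{A\text{ large}}z_Az_A^T.$$

The sets in one level are disjoint. By (4) and (9), a level has fewer than $d$ large sets of mass at most $1/2$, and together they contribute at most $\Gamma_d$ to the trace. A level has at most one set of mass above $1/2$, which contributes at most $\Gamma_1$. Hence $\operatorname{tr}\Sigma\le(2h+1)\Gamma_d$.

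Also $z_Az_A^T\preceq\Sigma$ for every $A\in\mathcal L$. So Lemma B.1 applies to $U=\{\Sigma^{-1/2}z_A:A\in\mathcal L\}$. Let $\rho$ be the density of $200\kappa\,\Sigma^{1/2}Z$ with $Z\sim\rho_0$. Then (5) holds with $\eta=1/(200\kappa)$ for all $A\in\mathcal L$.

Applying Theorem E.2 to the numbers $\mu_i\langle g_i,\nabla\log\rho(s)\rangle$ shows that $\rho$ is $\frac1{200}$-flat for $g$. Its second moment is at most
$$C\kappa^2\log N\cdot\operatorname{tr}\Sigma\le C\,\Gamma_d\log^8N.$$

**A radial density.** Let $v$ be a centered field in $\mathbb R^p$ with $\|v_i\|\le2$. Then $\|v(A)\|\le2\sqrt{\Gamma_1}\,Q(\partial A)$ for every $A$. Put $R=400\sqrt{\Gamma_1}$. The density proportional to $\exp(-\sqrt{1+\|s\|^2/R^2})$ is $\frac1{200}$-flat for $v$. Comparison with $e^{-\|s\|/R}$ bounds its second moment by $e\,p(p+1)R^2\le Cp^2\Gamma_1$.

**Conclusion.** For $g$, take whichever of the two densities has the smaller second moment. For the field $\delta_i-\mu$ in $\mathbb R^N$, take the radial density. Their product is $\frac1{100}$-flat for $v_i=(g_i,\delta_i-\mu)$. Apply Proposition 3.1 with the Euclidean norm of the first block, and then with the $\ell^1$ norm of the second, using $\|\cdot\|_1^2\le N\|\cdot\|^2$. ∎

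## C Proofs of Theorem 3.3(a) and Theorem 3.4

### C.1 From Partial Sums to Iterates

**Lemma C.1.** *Let $q\in\{0,2\}$. Suppose that for every starting node, every length $\ell$, and every centered field $\tilde g$ in the unit ball of $\mathbb R^d$, one can generate $\ell$ steps of a walk such that, for $n\le\ell$,*
$$\Big\|\sum_{t\le n}\tilde g_{X_t}\Big\|_{L^2}\le R\log^q(2\ell),\qquad\Big(\mathbb E\Big\|\sum_{t\le n}(\delta_{X_t}-\mu)\Big\|_1^2\Big)^{1/2}\le R'\log^q(2\ell).$$
*Then, under (A1) and (A2), a routing rule made of such segments has $x_n\to\mu$ almost surely and*
$$\|\theta_n-\theta^*\|_{L^2}\le\beta_n\big(CLR\log^q(n+n_0)+Kn^{1/2-b}\log^{2q}(n+n_0)\big).$$
*Here $K$ is polynomial in $R,R',L,n_0,1/\mu_{\min}$ and $\|\theta_0-\theta^*\|$.*

*Proof.* **The rule.** Epoch $j\ge0$ consists of the times in $(t_j,t_{j+1}]$, where $t_j=(2^j-1)n_0$. Its length is $\ell_j=2^jn_0$. Put $w_j=\log^q(2\ell_j)$.

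If every node was visited in epoch $j-1$, let $\hat g_i$ be the value of $H$ computed at the first visit to $i$ in that epoch. Project it onto the unit ball and round it to a fixed finite $2^{-j}$-net of the ball. The rounding only serves to make the set of possible fields finite. If $j=0$ or a node was missed, let $\hat g=0$.

In epoch $j$, run the given procedure with fresh randomness for
$$\tilde g_i=\tfrac12\Big(\hat g_i-\sum_l\mu_l\hat g_l\Big).$$
Summing the bound on visit counts over epochs gives $\|x_n-\mu\|_{L^2}=O(n^{-1}\log^{q+1}n)$. This is square summable, so $x_n\to\mu$ almost surely.

**Partial sums of the true gradients.** Let $g_i=H(\theta^*,i)$ and $\varepsilon_j=\max_i\|\hat g_i-g_i\|\le2$. The field $g-2\tilde g$ is centered and bounded by $2\varepsilon_j$. For $t_j\le n\le t_{j+1}$, put $S_n=\sum_{t_j<t\le n}g_{X_t}$. Conditioning on the history at time $t_j$ gives
$$\|S_n\|_{L^2}\le R_j:=2w_j\big(R+R'\|\varepsilon_j\|_{L^2}\big).$$

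**The recursion.** As in the analysis of reshuffling by Mishchenko et al. (2020), we compare the iterate with a moving reference point. Put $z_n=\theta_n-\theta^*-\beta_nS_n$. With $i=X_{n+1}$,
$$\begin{aligned}z_{n+1}={}&z_n+\beta_{n+1}\big(H(\theta^*+z_n,i)-g_i\big)\\&+\beta_{n+1}\big(H(\theta_n,i)-H(\theta^*+z_n,i)\big)+(\beta_n-\beta_{n+1})S_n.\end{aligned}$$
By (A1) and $\beta_{n+1}\le L^{-2}$, the first line has norm at most $(1-\beta_{n+1}/2)\|z_n\|$. By (A2), $0\le\beta_{n+1}^{-1}-\beta_n^{-1}\le1/4$. Therefore
$$\frac{\|z_{n+1}\|}{\beta_{n+1}}\le\Big(1-\frac{\beta_n}4\Big)\frac{\|z_n\|}{\beta_n}+2L\beta_n\|S_n\|.$$
Let $a_n=\|\theta_n-\theta^*\|_{L^2}/\beta_n$. Iterating within epoch $j$ gives
$$a_n\le a_{t_j}\prod_{t=t_j}^{n-1}(1-\beta_t/4)+9LR_j.$$
Since $\beta_t/4\ge1/(t+n_0)$, the product over a full epoch is at most $1/2$. So, throughout epoch $j$,
$$a_n\le2^{-j}a_0+18L\sum_{l\le j}2^{l-j}R_l.\tag{10}$$

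**The estimation error.** Using only $\varepsilon_l\le2$ in (10) gives $a_n\le Kw_j$.

By Chebyshev's inequality, epoch $j-1$ misses a node with probability at most $(R'w_j/(\mu_{\min}\ell_{j-1}))^2$. If it misses none, then
$$\varepsilon_j\le2^{-j}+L\Big(\sum_{t_{j-1}\le n<t_j}\|\theta_n-\theta^*\|^2\Big)^{1/2}.$$
In this range $\beta_n\le4\ell_{j-1}^{-b}$. Hence $\|\varepsilon_j\|_{L^2}\le Kw_j2^{-j(b-1/2)}$, after enlarging $K$. Substituting into (10) gives
$$a_n\le72LRw_j+Kw_j^2\,2^{-j(b-1/2)}.$$
Since $2^jn_0\le n+n_0\le2^{j+1}n_0$, the lemma follows. ∎

### C.2 Proof of Theorem 3.3(a)

Let $Q\in\mathcal Q$ attain $\Gamma_d^*$. The minimum is attained because $\Gamma_d$ is lower semicontinuous, and $Q$ is irreducible because the minimum is finite.

In the support graph of $Q$, adding all out-neighbours to a set $A$ of mass at most $1/2$ increases its mass by at least $Q(\partial A)\ge\mu(A)/\sqrt{\Gamma_1(Q)}$. The same holds for in-neighbours. Every out-ball and every in-ball of radius $\lceil\Lambda\sqrt{\Gamma_1(Q)}\rceil$ therefore has mass above $1/2$. Any two such balls meet, so the diameter is at most $\Delta=2\lceil\Lambda\sqrt{\Gamma_d^*}\rceil$.

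Given $\tilde g$, sample the walk of Theorem 3.2(a). Bring the token to its first node in exactly $\Delta$ steps, waiting if necessary, and then follow it. Lemma C.1 applies with $q=0$ and
$$R=\Delta+C\Lambda^4\sqrt{\Gamma_d^*},\qquad R'=2\Delta+C\sqrt{N^3\Gamma_d^*}.$$
This gives the error bound.

By time $n$ there have been $O(\log n)$ epochs. So for $i\neq j$, the expected number of moves from $i$ to $j$ is at most $nQ_{ij}+O(\Delta\log n)$. Every limit point of $Q^{(n)}$ is thus a traffic matrix dominated by $Q$ off the diagonal, and it lies in $\mathcal Q$ by (A3). ∎

### C.3 Proof of Theorem 3.4

We construct the procedure required by Lemma C.1. The linear feedback is modelled on the self-balancing walk of Alweiss et al. (2021). Put
$$\lambda=\lceil\log_2(2\ell)\rceil,\qquad\alpha=\frac1{60\lambda},\qquad M=3\lambda t_{\rm mix},$$
$$v_i=\tfrac1{\sqrt2}\Big(\tilde g_i,\ \sqrt{\mu_{\min}}\,\operatorname{diag}(\mu)^{-1/2}(\delta_i-\mu)\Big).$$
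The field $v$ is centered and $\|v_i\|\le1$.

Run the base chain $Y_1,Y_2,\dots$ from the current node, and make one update at each of its first $M$ nodes. Keep $M$ registers, initially zero. At $Y_k$ with $k>M$, apply (3) using register $k\bmod M$ as $S$. Obtain $m$ by rounding its truncated mean, without bias, to an adjacent integer.

**Locality.** Suppose a register has recorded $n'$ updates, $n'_i$ of them at node $i$. Then
$$2\langle S,v_i\rangle=\Big\langle\sum_ln'_l\tilde g_l,\ \tilde g_i\Big\rangle+\mu_{\min}\Big(\frac{n'_i}{\mu_i}-n'\Big).$$
The token carries $\sum_ln'_l\tilde g_l$ and $n'$, while node $i$ keeps $n'_i$ and its estimates $\hat g_i$ for the current and next epochs. At first visits, the token accumulates $\sum_l\mu_l\hat g_l$ and $\sum_l\mu_l$. These supply the centering for the next epoch and reveal whether a node was missed.

**One register with independent inputs.** First suppose that a register receives independent inputs with law $\mu$ and that its mean is never truncated. An input $v$ changes it to
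$$S'=(I-\alpha vv^T)S+(2+\xi)v,$$
where, given $S$ and $v$, the rounding error $\xi$ has mean zero and lies in an interval of length one. We claim that at all times
$$\mathbb Ee^{\langle w,S\rangle}\le e^{5\|w\|^2/\alpha}\qquad\text{whenever }\|w\|\le1/4.$$

This holds initially. Put $x=\langle w,v\rangle$, so that $\|(I-\alpha vv^T)w\|^2\le\|w\|^2-\alpha x^2$. Hoeffding's lemma and the induction hypothesis give
$$\mathbb Ee^{\langle w,S'\rangle}\le e^{5\|w\|^2/\alpha}\,\mathbb Ee^{2x-5x^2+x^2/8}\le e^{5\|w\|^2/\alpha}\,\mathbb E(1+2x).$$
Here we used $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Since $\mathbb Ex=0$, the claim follows.

Taking $w=\pm u/10$ with $\|u\|\le1$ gives
$$\mathbb P\big(|\langle u,S\rangle|>1/\alpha\big)\le2e^{-3\lambda}\le\ell^{-3}.$$
This bound also applies when $u$ is the next input, which is independent of $S$.

**The actual registers.** Successive inputs to a register are $M$ base steps apart, and the first comes at least $M$ steps after the start. Its at most $\ell$ inputs are therefore within total variation $\ell\,2^{-3\lambda}\le\ell^{-2}$ of independent samples from $\mu$.

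Fix a unit vector $u$. Outside an event of probability $3\ell^{-2}$, the register agrees with the idealized one, no truncation occurs, and $|\langle u,S\rangle|\le60\lambda$ throughout. It always satisfies $\|S\|\le3\ell$. Hence the maximum of $\langle u,S\rangle^2$ over the segment has expectation at most $C\lambda^2$.

Every partial sum $\sum_{t\le n}v_{X_t}$ differs from the sum of the registers by a vector of norm at most $M+3$. So each of its coordinates has $L^2$ norm at most $CM\lambda$. Sum over coordinates, and use $\|y\|_1\le\|\operatorname{diag}(\mu)^{-1/2}y\|$ for the second block. Lemma C.1 then applies with
$$q=2,\qquad R=Ct_{\rm mix}\sqrt d,\qquad R'=Ct_{\rm mix}\sqrt{N/\mu_{\min}}.\qquad∎$$

## D Proofs of the Lower Bounds

### D.1 The Cost of One Bottleneck

For a nonempty set $B$, consider the recursion
$$y_{n+1}=(1-\beta_{n+1})y_n+\beta_{n+1}\big(\mathbf 1_B(X_{n+1})-\mu(B)\big).\tag{11}$$
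Suppose $X_{t+1},\dots,X_{t+\ell}$ avoid $B$, and let $\pi=\prod_{s=t+1}^{t+\ell}(1-\beta_s)\in[0,1]$. Then $y_{t+\ell}-\pi y_t=-(1-\pi)\mu(B)$, so
$$y_t^2+y_{t+\ell}^2\ge\tfrac12(1-\pi)^2\mu(B)^2.\tag{12}$$

**Lemma D.1.** *Suppose $x_n\to\mu$ almost surely and $Q^{(n)}\to Q$ along a subsequence. If $B\subseteq A$ and $\mu(A)\le2/3$, then along that subsequence*
$$\liminf\frac1n\sum_{t\le n}\frac{\mathbb Ey_t^2}{\beta_t^2}\ge\frac{\mu(B)^2}{864\,Q(\partial A)^2}.$$
*The same holds with $y_t/\beta_t$ replaced by $\sum_{s\le t}(\mathbf 1_B(X_s)-\mu(B))$.*

*Proof.* Fix an integer $\ell\ge1$ with $(\ell-1)Q(\partial A)\le1/6$. The probability that $X_{t+1},\dots,X_{t+\ell}$ avoid $A$ is at least
$$\mathbb P(X_{t+1}\notin A)-\sum_{s=1}^{\ell-1}\mathbb P(X_{t+s}\notin A,\ X_{t+s+1}\in A).$$
Along the subsequence, the average of this expression over $t\le n$ tends to $1-\mu(A)-(\ell-1)Q(\partial A)\ge1/6$.

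As $t\to\infty$, we have $1-\pi\sim\ell\beta_t$ and $\beta_{t+\ell}\sim\beta_t$. Dividing (12) by $\beta_t^2$ and averaging therefore gives the lower bound $\ell^2\mu(B)^2/24$. Take $\ell=\lfloor1/(6Q(\partial A))\rfloor+1$, or let $\ell\to\infty$ if $Q(\partial A)=0$.

A partial sum changes by exactly $-\ell\mu(B)$ on such a window, so the same argument applies to it. ∎

**Proof of Theorem 3.2(b), and of Theorem 3.3(b) for $\mathcal Q_P$.** Given disjoint sets $B_1,\dots,B_k$ with $k\le d$, define
$$(g_i)_j=\tfrac12\big(\mathbf 1_{B_j}(i)-\mu(B_j)\big),\qquad F(\theta,i)=\tfrac12\|\theta-g_i\|^2,\tag{13}$$
with the remaining coordinates of $g_i$ equal to zero. Then $g$ is centered, $\|g_i\|\le1$, and $\theta^*=0$. The $j$th coordinate of $2\theta_n$ obeys (11) with $B=B_j$.

Choose the $B_j$ to attain (4) for the given traffic matrix. Any limit point of $Q^{(n)}$ has cut values no larger than those of that matrix. Apply Lemma D.1 with $A=B=B_j$ along one convergent subsequence, and sum over $j$. ∎

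**Proof of Proposition 3.5.** For $\epsilon\in\{\pm1\}^N$ with average $\bar\epsilon$, let $g_i$ have first coordinate $(\epsilon_i-\bar\epsilon)/2$ and all others zero. Take $F(\theta,i)=\frac12\|\theta-g_i\|^2$.

Let $y^i$ solve (11) with $B=\{i\}$ and $y_0^i=0$. The first coordinate of $\theta_n$ is a deterministic term plus $\frac12\sum_i\epsilon_iy_n^i$. The law of the path does not depend on $\epsilon$. So the average of $\mathbb E\|\theta_n\|^2$ over uniform signs is at least $\frac14\sum_i\mathbb E(y_n^i)^2$.

A window of length $\ell=\lfloor N/2\rfloor$ misses at least $N/2$ nodes. When $N\beta_n\le1$, the window following time $n$ has $1-\pi\ge cN\beta_n$. Summing (12) over the missed nodes proves the bound on average over $\epsilon$, and hence for some $\epsilon$. ∎

### D.2 One Objective That Is Hard for Every Traffic Matrix

For general $\mathcal Q$, a rule can adapt its traffic to the objective. We must therefore choose the sets in (13) before knowing $Q$. Related uses of metric partitions appear in Lee et al. (2014) and Kwok et al. (2022).

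**Lemma D.2.** *There are at most $d$ disjoint nonempty sets $B_j$ with the following property. For every $Q\in\mathcal Q$, there are sets $A_j\supseteq B_j$ with $\mu(A_j)\le2/3$ and*
$$\sum_j\frac{\mu(B_j)^2}{Q(\partial A_j)^2}\ge c\,\Lambda^{-11}\Gamma_d^*.$$

Theorem 3.3(b) follows by using these sets in (13), taking a limit point $Q\in\mathcal Q$ of $Q^{(n)}$, and summing Lemma D.1 over $j$.

*Proof.* **Step 1: A random family of bottlenecks.** A family has *type* $(k,m)$ if it consists of $k$ disjoint sets with masses in $(m/2,m]$. Let $k\le\min(d,N)$ and $m\in[\mu_{\min},1/2]$ range over powers of two. At most $\Lambda^2$ types occur. For each of them put
$$V(k,m)=\max_{Q\in\mathcal Q}\ \min_{\mathcal A\text{ of type }(k,m)}\ \sum_{A\in\mathcal A}Q(\partial A)>0.$$
Let $\bar Q\in\mathcal Q$ be the average of one maximizer per type. Under $\bar Q$, every family of type $(k,m)$ has total boundary at least $V(k,m)/\Lambda^2$.

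Take a family attaining $\Gamma_d(\bar Q)\ge\Gamma_d^*$. Its sets in some mass range $(m/2,m]$ contribute at least $\Gamma_d^*/\Lambda$. List their ratios $\mu(A)/\bar Q(\partial A)$ as $r_1\ge r_2\ge\cdots$. Splitting the indices into dyadic blocks gives a power of two $k$ with $kr_k^2\ge\Gamma_d^*/\Lambda^2$.

The first $k$ sets have total boundary at most $km/r_k$. So $V=V(k,m)$ is at most $\Lambda^2km/r_k$, and
$$\frac{k^3m^2}{V^2}\ge\frac{\Gamma_d^*}{\Lambda^6}.\tag{14}$$
By the minimax theorem, there is a random family $\mathcal A$ of this type such that
$$\mathbb E\sum_{A\in\mathcal A}Q(\partial A)\le V\qquad\text{for every }Q\in\mathcal Q.$$

**Step 2: A metric in which every token is slow.** Define the pseudometric
$$D(i,i')=\mathbb E\sum_{A\in\mathcal A}|\mathbf 1_A(i)-\mathbf 1_A(i')|.$$
For every $Q\in\mathcal Q$,
$$\sum_{i,i'}Q_{ii'}D(i,i')\le2V.\tag{15}$$

Let $p_i$ be the probability that $\mathcal A$ covers $i$. Since $\sum_i\mu_ip_i>km/2$,
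$$\int_{km/4}^1\mu\{i:p_i\ge u\}\,du\ge km/4.$$
Also $\ln(4/(km))<2\Lambda$. Hence for some $u\in(0,1]$ the set $E=\{i:p_i\ge u\}$ satisfies $u\,\mu(E)\ge km/(8\Lambda)$.

Fix $i\in E$. If $D(i,i')\le u/4$, then $i$ and $i'$ lie in the same member of $\mathcal A$ with probability at least $3p_i/4$. The $\mu$-weighted sum of these probabilities over all $i'$ is at most $mp_i$. So the ball of radius $u/4$ around $i$ has mass at most $4m/3\le2/3$.

**Step 3: Choosing the sets $B_j$.** Theorem E.3 gives a partition into cells of diameter at most $u/4$, and a set $E'\subseteq E$ with $\mu(E')\ge\mu(E)/2$, such that the ball of radius $\varepsilon=cu/\Lambda$ around each point of $E'$ lies inside its cell. Keep only the cells that meet $E'$. Each has mass at most $4m/3$.

Merge these cells into batches for as long as two batches have combined mass at most $2/3$. At most two batches remain, since three would have total mass above one. Keep the batch containing more of the mass of $E'$, and call that mass $M$. Then
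$$M\ge\frac{km}{32u\Lambda}.$$

Go through the cells of this batch in any order, closing a group whenever its $E'$-mass reaches $M/k$. Including a possible last incomplete group, there are at most $k\le d$ groups. Let $B_j$ be the part of $E'$ in group $j$. Then
$$\sum_j\mu(B_j)=M,\qquad\mu(B_j)\le\frac Mk+\frac{4m}3\le\frac{44\Lambda M}{k}.$$
Consequently
$$\Big(\sum_j\mu(B_j)^{2/3}\Big)^3\ge\frac{kM^2}{44\Lambda}.\tag{16}$$

**Step 4: Choosing the sets $A_j$.** Fix $Q\in\mathcal Q$. For $0\le t\le\varepsilon$, the set $A_j(t)=\{i:D(i,B_j)\le t\}$ lies in the union of the cells of group $j$. In particular its mass is at most $2/3$.

A node $i$ belongs to at most one group $j$. For any $i'$, the values of $t$ with $i\in A_j(t)$ and $i'\notin A_j(t)$ form an interval of length at most $D(i,i')$. By (15), some $t$ therefore satisfies
$$\sum_jQ(\partial A_j(t))\le2V/\varepsilon.$$
Take $A_j=A_j(t)$. Hölder's inequality, (16), and $M\varepsilon\ge ckm/\Lambda^2$ give
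$$\sum_j\frac{\mu(B_j)^2}{Q(\partial A_j)^2}\ge\frac{\big(\sum_j\mu(B_j)^{2/3}\big)^3}{\big(\sum_jQ(\partial A_j)\big)^2}\ge\frac{c\,k^3m^2}{\Lambda^5V^2}.$$
Together with (14), this proves the lemma. ∎

## E Background Theory

Besides standard tools such as the max-flow min-cut and minimax theorems, the proofs use three published results.

**Theorem E.1 (McMullen, 1991; Vitale, 1996).** *If $\mathcal K\subset\mathbb R^d$ is nonempty, compact and convex, and $Z$ is a standard Gaussian vector, then*
$$1\le(2\pi)^{-d/2}\int e^{-\operatorname{dist}(s,\mathcal K)^2/2}\,ds\le\exp\Big(\mathbb E\max_{y\in\mathcal K}\langle Z,y\rangle\Big).$$

**Theorem E.2 (Räcke, 2002).** *Let $w$ be the edge weights of a connected undirected graph on $N\ge2$ nodes. There are a number $\kappa\le C\log^3N$ and a family $\mathcal L$ of at most $2N$ nonempty proper subsets, divided into at most $C\log N$ levels of disjoint sets, such that every $y\in\mathbb R^N$ with $\sum_iy_i=0$ satisfies*
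$$\max_{\emptyset\ne A\subsetneq\mathcal N}\frac{|\sum_{i\in A}y_i|}{w(\partial A)}\le\kappa\max_{A\in\mathcal L}\frac{|\sum_{i\in A}y_i|}{w(\partial A)}.$$

Here $\mathcal L$ consists of the clusters of Räcke's decomposition tree. The maximum on the right is the congestion of the demand $y$ in that tree. Räcke's theorem routes the demand in the graph with at most $\kappa$ times this congestion, which bounds the left side. See also Czerner and Räcke (2020, Section 2.1).

**Theorem E.3 (Bartal, 1996).** *For every pseudometric on $N\ge2$ points and every $\Delta>0$, there is a random partition into cells of diameter at most $\Delta$ such that, for each point, the closed ball of radius $c\Delta/\log N$ around it lies in a single cell with probability at least $1/2$.*
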